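# SHORT PROOFS OF THE BASIS STRUCTURE THEOREMS FOR RELAXED UNIMODAL DISCRETE MOMENT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subasi, Subasi and Prékopa studied discrete moment problems for unimodal distributions with known mode through relaxed linear programs, in which one inequality at the mode is dropped. We give simpler proofs of their two structure theorems. For $m$ power moments and an objective function with positive divided differences of order $m+1$, the positivity of the maximal minors follows by repeatedly adding a column to its neighbour. For binomial moments and the probability of a union of events, a telescoping sum gives the reduced costs as explicit products, without determinants.

*Mathematics subject classification:* 60E15, 90C05, 15B48.

*Keywords and phrases:* Discrete moment problem, discrete unimodality, dual feasible basis, total positivity.

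## 1. Introduction

Consider a random variable $\xi$ with values $z_0<\dots<z_n$ and unknown probabilities $p_i=P(\xi=z_i)$. Given a function $f$, with $f_i=f(z_i)$, and the first $m$ moments of $\xi$, where $0\le m<n$, the best bounds for $E[f(\xi)]$ are the optimum values of

$$\min(\max)\ \sum_{i=0}^n f_ip_i\quad\text{subject to}\quad \sum_{i=0}^n a_ip_i=b,\qquad p_0,\dots,p_n\ge0. \tag{1.1}$$

Two instances will concern us.

(1) In the *power moment problem*, $a_i=(1,z_i,\dots,z_i^m)^T$, $b=(1,E\xi,\dots,E\xi^m)^T$, and $f$ has positive divided differences of order $m+1$.

(2) In the *binomial moment problem*, $z_i=i$, $a_i=\big(\binom i0,\dots,\binom im\big)^T$, $b=(1,S_1,\dots,S_m)^T$ with $S_r=E\binom\xi r$, and $f_0=0$, $f_1=\dots=f_n=1$. If $\xi$ counts how many of $n$ events occur, the objective is the probability of their union.

Prékopa [7, 8] characterized the dual feasible bases of such problems, using determinants and Lagrange interpolation. Boros and Prékopa [1] gave the dual vectors of the binomial problem in closed form. Extremal distributions with a decreasing probability function were constructed by Denuit, Lefèvre and Mesfioui [3]. Log-concavity constraints were treated later, by nonconvex optimization, in [2].

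Subasi, Subasi and Prékopa [11] added to (1.1) the condition

$$p_0\le\dots\le p_k\ge\dots\ge p_n, \tag{1.2}$$

with $1<k<n$ known, and relaxed it by dropping one of the two inequalities that involve $p_k$. Their main theorem [11, Theorem 3] states that the maximal minors of the relaxed power moment problem are positive, which determines its dual feasible bases. A companion result [11, Theorem 4] lists the dual feasible bases of the relaxed binomial problem for $m=2$. More binomial moments are handled in [9, 12] by means of a theorem on combinatorial determinants.

In this paper we give simpler proofs of both theorems. The proof of the first in [11] fixes a minor, locates its columns relative to the mode, subtracts columns until they are sums over disjoint ordered blocks, and expands over all the blocks. Starting from the same classical formula (2.1), we replace these steps by one two-term identity, which shows that adding a column to its neighbour decreases no maximal minor. This operation is a standard tool of total positivity, going back to Whitney [13] and Loewner [5]. Our observation is that it suffices here.

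For the second theorem we use neither determinants nor the first theorem. A telescoping sum, which is a dual form of the discrete Khintchine transform (see [10]), reduces the problem to polynomial interpolation in the manner of [8]. The argument works for any number of moments.

Section 2 contains notation and classical facts. Sections 3 and 4 treat the power and binomial moment problems, and Section 5 gives a numerical example. As in [11], the structure theorems concern the relaxed problems. The resulting bounds are valid under (1.2), but need not be sharp there.

## 2. Basic Notions and Facts

### 2.1. Divided Differences

The divided difference $[u_0,\dots,u_r;g]$ is the coefficient of $u^r$ in the polynomial of degree at most $r$ that agrees with $g$ at $u_0,\dots,u_r$. Replacing $g$ by that polynomial and using Vandermonde's formula gives

$$\det\Big(\big(1,u_j,\dots,u_j^{r-1},g(u_j)\big)^T\Big)_{j=0}^{r}=[u_0,\dots,u_r;g]\prod_{i<j}(u_j-u_i). \tag{2.1}$$

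It makes no difference whether the positivity in (1) is assumed for all sets of nodes or only for consecutive ones (see [6]). Indeed, suppose that a set of nodes has extremes $t<w$ and interior part $S$, and skips a node $u$ between $t$ and $w$. The recursion $(w-t)[t,S,w;f]=[S,w;f]-[S,t;f]$ gives

$$(w-t)[t,S,w;f]=(u-t)[t,S,u;f]+(w-u)[u,S,w;f].$$

Both sets on the right have smaller span, so induction applies.

### 2.2. The Relaxed Problems

Fix $h\in\{0,\dots,n+1\}$ and consider the condition

$$0\le p_0\le\dots\le p_{h-1},\qquad p_h\ge\dots\ge p_n\ge0. \tag{2.2}$$

Put

$$J_i=\{i,\dots,h-1\}\ \text{ for } i<h,\qquad J_i=\{h,\dots,i\}\ \text{ for } i\ge h.$$

Taking successive differences shows that (2.2) holds exactly when $p=\sum_i v_i\mathbf 1_{J_i}$ with all $v_i\ge0$. Let

$$\tilde a_i=\sum_{t\in J_i}a_t,\qquad \tilde f_i=\sum_{t\in J_i}f_t,\qquad A=(a_0,\dots,a_n),\qquad \tilde A=(\tilde a_0,\dots,\tilde a_n).$$

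Then (1.1) with the condition (2.2) becomes

$$\min(\max)\ \tilde f^Tv\quad\text{subject to}\quad\tilde Av=b,\qquad v\ge0. \tag{2.3}$$

The choices $h=k+1$ and $h=k$ give the relaxed forward and backward problems of [11]. The choices $h=n+1$ and $h=0$ give the problems for increasing and decreasing distributions.

### 2.3. Dual Feasible Bases

A set $I$ of $m+1$ subscripts is a *basis* if the corresponding submatrix $\tilde A_I$ is nonsingular. Equivalently, there is a unique vector $y$ for which the *reduced costs*

$$d_j=\tilde f_j-y^T\tilde a_j$$

vanish on $I$. The *value* of the basis is $y^Tb$. The basis is *dual feasible* for the minimization (maximization) problem if all $d_j\ge0$ (all $d_j\le0$). It is *dual nondegenerate* if $d_j\ne0$ for all $j\notin I$.

To turn signs into lists of bases we use a form of Gale's evenness condition [4]. Let $\nu_K(j)$ be the number of elements of a set $K$ that exceed $j$. Throughout, $U$ denotes any union of disjoint pairs $\{i,i+1\}$, possibly empty, and unions involving $U$ are understood to be disjoint.

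**LEMMA 1.** *Let $K\subseteq N=\{\ell,\dots,n\}$. The numbers $\nu_K(j)$, $j\in N\setminus K$, are all even if and only if $K$ has the form $U$ or $\{\ell\}\cup U$. They are all odd if and only if $K$ has the form $U\cup\{n\}$ or $\{\ell\}\cup U\cup\{n\}$.*

*Proof.* Read from the right, the first condition says that every maximal run of consecutive elements of $K$ has even length, except possibly a run containing $\ell$. The second condition forces $n\in K$, and is then the first condition for $K\setminus\{n\}\subseteq N\setminus\{n\}$. □

## 3. The Case of the Power Moment Problem

For $h=k+1$ and $h=k$, the following statement is Theorem 3 of [11].

**THEOREM 1.** *Let $a_i=(1,z_i,\dots,z_i^m)^T$, let $f$ have positive divided differences of order $m+1$, and let $0\le h\le n+1$. Then every minor of order $m+1$ of $\tilde A$ and every minor of order $m+2$ of $\begin{pmatrix}\tilde A\\ \tilde f^T\end{pmatrix}$ is positive.*

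*Proof.* Let $(c_0,\dots,c_n)$ be a matrix with positive maximal minors, and add to column $i$ a neighbouring column $j=i\pm1$. A maximal minor that omits column $i$, or contains both columns, is unchanged. Any other becomes

$$\det(\dots,c_i+c_j,\dots)=\det(\dots,c_i,\dots)+\det(\dots,c_j,\dots).$$

Since $i$ and $j$ are neighbours, the subscripts in the last determinant are still increasing. Both terms are therefore positive, and the new matrix again has positive maximal minors.

By (2.1), the matrices $A$ and $\begin{pmatrix}A\\ f^T\end{pmatrix}$ have positive maximal minors. The successive additions

$$c_i\leftarrow c_i+c_{i+1}\quad(i=h-2,\dots,0),\qquad c_i\leftarrow c_i+c_{i-1}\quad(i=h+1,\dots,n)$$

turn them into $\tilde A$ and $\begin{pmatrix}\tilde A\\ \tilde f^T\end{pmatrix}$. □

REMARK 1. The proof also shows that each of these minors is at least the corresponding minor of the problem without shape constraint. It applies to $\tilde A$ when $m=n$ as well, in which case there are no minors of order $m+2$.

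In [11] the basis structure is deduced from Theorem 1 by a result of Prékopa. We include his determinant argument so that nothing is left to a citation.

**COROLLARY 1.** *Under the assumptions of Theorem 1, every set of $m+1$ subscripts is a dual nondegenerate basis of (2.3). The dual feasible ones are exactly those of the following forms:*

| | $m+1$ even | $m+1$ odd |
|---|---|---|
| min problem | $U$ | $\{0\}\cup U$ |
| max problem | $\{0\}\cup U\cup\{n\}$ | $U\cup\{n\}$ |

*Proof.* Let $|I|=m+1$ and $j\notin I$. By Theorem 1, $\det\tilde A_I>0$. In the minor of order $m+2$ with columns $I\cup\{j\}$, subtract $y^T\tilde A$ from the last row and expand along that row. The result is $(-1)^{\nu_I(j)}d_j\det\tilde A_I$, and it is positive by Theorem 1. Thus $d_j$ has sign $(-1)^{\nu_I(j)}$, and Lemma 1 with $\ell=0$ gives the table. □

## 4. The Case of the Binomial Moment Problem

We now take the data (2) of Section 1 and assume $1\le h\le n+1$. Let $x_0<\dots<x_n$ be the integers $0,\dots,n+1$ with $h$ left out:

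$$x_i=i\ \text{ for } i<h,\qquad x_i=i+1\ \text{ for } i\ge h.$$

### 4.1. The Dual Feasible Bases

**THEOREM 2.** *In the binomial problem (2.3), with $1\le m<n$ and $1\le h\le n+1$, every set $I$ of $m+1$ subscripts is a basis.*

(a) *If $0\notin I$, then $d_0=-1$ and $d_1=\dots=d_n=0$. Hence $I$ is dual feasible for the maximization problem only, and it is dual degenerate unless $n=m+1$.*

(b) *If $0\in I$, then*

$$d_j=\frac{|J_j|}{h}\prod_{i\in I\setminus\{0\}}\Big(1-\frac{x_j}{x_i}\Big),\qquad j=1,\dots,n. \tag{4.1}$$

*Hence $I$ is dual nondegenerate, and it is dual feasible exactly when it has the following form:*

| | $m+1$ even | $m+1$ odd |
|---|---|---|
| min problem | $\{0\}\cup U\cup\{n\}$ | $\{0\}\cup U$ |
| max problem | $\{0,1\}\cup U$ | $\{0,1\}\cup U\cup\{n\}$ |

*Proof.* For a polynomial $L$ of degree at most $m$, put

$$q(t)=(t+1-h)L(t+1)-(t-h)L(t). \tag{4.2}$$

The linear map $L\mapsto q$ preserves degree, so it is a bijection of the space of these polynomials. As $\binom t0,\dots,\binom tm$ form a basis of that space, the identity $y^Ta_t=1-q(t)$ matches the vectors $y$ one to one with the polynomials $L$.

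The sum of (4.2) over $t\in J_j$ telescopes to $|J_j|L(x_j)$. Since $0$ belongs to $J_0$ and to no other $J_j$, we have $\tilde f_j=|J_j|-\delta_{j0}$, where $\delta$ is the Kronecker symbol. Therefore

$$\tilde f_j-y^T\tilde a_j=|J_j|\,L(x_j)-\delta_{j0}.$$

Requiring this to vanish on $I$ prescribes $L$ at $m+1$ distinct points. There is exactly one solution, so $I$ is a basis. If $0\notin I$, the solution is $L=0$, which proves (a).

If $0\in I$, put $K=I\setminus\{0\}$. Since $x_0=0$ and $|J_0|=h$, the solution is

$$L(x)=\frac1h\prod_{i\in K}\Big(1-\frac{x}{x_i}\Big),$$

which proves (4.1). For $j\notin I$ this product has no zero factor at $x=x_j$, and it has $m-\nu_K(j)$ negative factors. Lemma 1 with $\ell=1$ gives the table. □

For $m=2$, the dual feasible bases of the minimization problem are thus $\{0,i,i+1\}$, $1\le i\le n-1$. Those of the maximization problem are $\{0,1,n\}$ and all triples from $\{1,\dots,n\}$. With $h=k+1$ and $h=k$ this is Theorem 4 of [11]. The degeneracy assertion there needs the exception noted in (a): when $n=3$, the basis $\{1,2,3\}$ is dual nondegenerate.

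### 4.2. The Bounds for Two Moments

The same computation gives a single formula for the bounds, wherever the basis lies relative to the mode. Define

$$\Phi(\alpha,\beta)=\frac{(h-1)(\alpha-1)(\beta-1)+2(h+\alpha+\beta-3)S_1-6S_2}{h\alpha\beta}. \tag{4.3}$$

**COROLLARY 2.** *Let $n\ge3$ and $1\le h\le n+1$, and let $\xi$ have a distribution on $\{0,\dots,n\}$ that satisfies (2.2). Then*

$$\max_{1\le i\le n-1}\Phi(x_i,x_{i+1})\ \le\ P(\xi\ge1)\ \le\ \min\{1,\Phi(x_1,x_n)\}.$$

*Each bound is attained by a distribution that satisfies (2.2) and has the same $S_1$ and $S_2$.*

*Proof.* The value of a basis is $y^Tb=1-E[q(\xi)]$, which equals $1$ if $0\notin I$. Let $I=\{0,i,j\}$, $\alpha=x_i$ and $\beta=x_j$. By (4.2), $h\alpha\beta\,q(t)$ is the forward difference of $(t-h)(t-\alpha)(t-\beta)$, namely

$$6\binom t2-2(h+\alpha+\beta-3)\,t+h\alpha\beta-(h-1)(\alpha-1)(\beta-1).$$

So the value of $I$ is $\Phi(\alpha,\beta)$. The feasible set of (2.3) is nonempty and bounded. By linear programming duality, the minimum is the largest value of a dual feasible basis of the minimization problem, and the maximum is the smallest such value for the maximization problem. Theorem 2 lists these bases. □

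REMARK 2. For $h=k+1$, formula (4.3) reproduces (4.8) and (4.14) of [11]. It also corrects two misprints there. The expression printed as (4.10) is the one for $h=k$, and the second denominator in (4.12) should be $k(k+1)(k+2)$.

## 5. Numerical Example

We take the data of [11, Example 5]: $n=10$, $k=6$, $S_1=5.556$, $S_2=16.779$. The forward relaxation has $h=7$, and (4.3) gives the following values.

| Basis | $(\alpha,\beta)$ | $\Phi(\alpha,\beta)$ |
|---|---|---|
| $\{0,5,6\}$ | $(5,6)$ | 0.88574 |
| $\{0,6,7\}$ | $(6,8)$ | 0.92066 |
| $\{0,7,8\}$ | $(8,9)$ | 0.92992 |
| $\{0,8,9\}$ | $(9,10)$ | 0.93159 |
| $\{0,9,10\}$ | $(10,11)$ | 0.93133 |

The first four rows agree with the iterations of the dual method reported in [11]. The bases $\{0,i,i+1\}$ with $i\le4$ give smaller values, and $\Phi(1,11)>1$. The optimum values of the relaxed problem are therefore $0.93159$, to five decimals, and $1$.
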